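# A short convergence and evaluation-complexity analysis of the regularized tensor-Newton method for convexly-constrained nonlinear least squares

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Gould, Rees and Scott proved global convergence and evaluation bounds for a regularized tensor-Newton method that minimizes $\|r(x)\|_2$ over a convex set. We give a short, self-contained proof of these results for the same algorithms under the same assumption. The regularization weight is bounded by comparing residual norms directly, and the successful iterations are counted by a single integral. For regularization of any order $p>2$, the argument also reduces the dependence on the residual tolerance from a fractional power to an additive logarithm.

## 1 Introduction

Let $\mathcal C\subseteq\mathbb R^n$ be non-empty, closed and convex, let $r$ be a smooth residual function with values in $\mathbb R^m$ and Jacobian $J$, and let $\|\cdot\|$ be the Euclidean norm. We consider the minimization of $\Phi(x):=\frac12\|r(x)\|^2$ over $\mathcal C$. Writing $P_{\mathcal C}$ for the projection onto $\mathcal C$, we measure criticality by

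$$\pi_\Phi(x):=\pi(x,\nabla\Phi(x)),\qquad\text{where}\quad \pi(x,g):=\|P_{\mathcal C}[x-g]-x\|.$$

An algorithm may be stopped when

$$\pi_\Phi(x)\le\epsilon \tag{1.1}$$

or, following Cartis, Gould and Toint [3], when

$$\|r(x)\|\le\epsilon_{\rm P}\quad\text{or}\quad \pi_\Phi(x)\le\epsilon_{\rm D}\|r(x)\|. \tag{1.2}$$

The method of Gould, Rees and Scott [8] replaces each residual by its quadratic Taylor polynomial and adds a regularization term of order $p\ge2$ (called $r$ in [8]). Put

$$\nu:=\min(p,3)\qquad\text{and}\qquad q:=\nu/(\nu-1).$$

The main results of [8] are that the method converges globally, that it achieves (1.1) in $O(\epsilon^{-q})$ evaluations, and that for $p>2$ it achieves (1.2) in

$$O\big(\max(\epsilon_{\rm D}^{-q},\ \epsilon_{\rm P}^{-1/2^i})\big) \tag{1.3}$$

evaluations, for each integer $i\ge\log_2((\nu-1)/(\nu-2))$. These are Theorems 3.9, 3.10 and 3.12 there for $p\le3$, and Theorems 4.5–4.7 for $p\ge3$.

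The proof in [8] is the only one we know for this method. It first bounds the step, in order to identify iterations on which $\|s_k\|\le1$. It then bounds the regularization weight in four lemmas, with separate arguments for $p=2$ and $p>2$. Finally, following [3, 4], it divides the successful iterations into three classes and estimates the decrease in a repeated square root of $\|r\|$ on each.

Two observations remove these stages. First, a poor step forces the residual norm to exceed its model by a fixed fraction of the predicted decrease. This bounds the weight at once, whatever the length of the step. Second, the inequality $1\le z-\log z$ shows that every successful iteration but the last uses up at least one unit of a fixed integral. For $p>2$ this gives

$$O\big(\epsilon_{\rm D}^{-q}+\log\epsilon_{\rm P}^{-1}\big) \tag{1.4}$$

evaluations, which implies (1.3) for every $i$.

Several ingredients come from earlier work. The general plan for analysing adaptive regularization is that of [1, 2], and the direct route to a limit rather than a lower limit is taken in [6, 8]. Comparing unsquared norms is natural for methods whose model is itself a norm [10, 11]; here we use it for the squared acceptance ratio. Failure of (1.2) is a gradient-domination inequality of the kind studied by Nesterov and Polyak [12]. Our counting lemma adapts a device of Doikov and Nesterov [7, proof of Theorem 2], who telescope ratios of consecutive terms to obtain an additive logarithm in convex optimization. Onwunta and Royer [13] obtained the bound $O(\epsilon_{\rm D}^{-2}\log\epsilon_{\rm P}^{-1})$ for quadratically regularized Gauss-Newton methods, and our bound for $p=2$ has the same order. None of these results is assumed below.

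We recall the method in §2 and analyse it for $2\le p\le3$ in §3, with a second criticality measure treated in §3.1. Higher orders are covered in §4, and conclusions follow in §5.

## 2 The tensor-Newton method

At an iterate $x_k$, let $t_k(s)$ be the vector with components

$$r_i(x_k)+s^T\nabla r_i(x_k)+\tfrac12s^T\nabla^2r_i(x_k)s,\qquad i=1,\dots,m,$$

and let

$$m_k^{\rm R}(s):=\tfrac12\|t_k(s)\|^2+\tfrac1p\sigma_k\|s\|^p,\qquad R_k:=\|r(x_k)\|.$$

The following is Algorithm 2.1 of [8] in this notation.

> **Algorithm 2.1** ($2\le p\le3$). Choose $x_0\in\mathcal C$, $\sigma_0\ge\sigma_{\min}>0$, $\theta>0$, $0<\gamma_1<1<\gamma_2\le\gamma_3$ and $0<\eta_1\le\eta_2<1$. For $k=0,1,\dots$:
>
> 1. Stop if $x_k$ passes the termination test.
> 2. Find a step $s_k$ for which $y_k:=x_k+s_k\in\mathcal C$,
> $$m_k^{\rm R}(s_k)<m_k^{\rm R}(0)\quad\text{and}\quad \pi\big(y_k,\nabla m_k^{\rm R}(s_k)\big)\le\theta\|s_k\|^{\nu-1}. \tag{2.1}$$
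> 3. Compute
> $$\rho_k:=\frac{R_k^2-\|r(y_k)\|^2}{R_k^2-\|t_k(s_k)\|^2}.$$
> The iteration is *successful* if $\rho_k\ge\eta_1$, and *very successful* if $\rho_k\ge\eta_2$. Set $x_{k+1}=y_k$ if it is successful, and $x_{k+1}=x_k$ if not.
> 4. Choose $\sigma_{k+1}$ in $[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k]$ after a very successful iteration, in $[\sigma_k,\gamma_2\sigma_k]$ after any other successful one, and in $[\gamma_2\sigma_k,\gamma_3\sigma_k]$ otherwise.

The algorithm always stops if $\pi_\Phi(x_k)=0$. Otherwise Step 2 is possible, since a minimizer of $m_k^{\rm R}$ over the feasible steps satisfies (2.1). Apart from the evaluations at $x_0$, the residual is evaluated once per iteration and its derivatives once per successful iteration. We write $N_k$ for the number of successful iterations among $0,\dots,k-1$.

Projections are nonexpansive, so for $x\in\mathcal C$,

$$\pi(x,0)=0\qquad\text{and}\qquad|\pi(x,g)-\pi(x,g')|\le\|g-g'\|. \tag{2.2}$$

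These are the only properties of $\pi$ used in §3.

## 3 Convergence analysis

Throughout, we make the assumption of [8].

**AS.1** Each $r_i$ and its first two derivatives are Lipschitz continuous on an open set containing all the segments $[x_k,y_k]$.

Taylor's theorem (see Appendix A) then provides $L>0$ such that, on this set, $\|J\|\le L$ and both $r$ and $J$ are $L$-Lipschitz, and such that

$$\|r(y_k)-t_k(s_k)\|\le L\|s_k\|^{\nu},\qquad \|J(y_k)-\nabla t_k(s_k)\|\le L\|s_k\|^{\nu-1} \tag{3.1}$$

for steps of any length. The first condition in (2.1) reads

$$R_k^2-\|t_k(s_k)\|^2>\tfrac2p\sigma_k\|s_k\|^p. \tag{3.2}$$

Hence a successful iteration satisfies

$$R_k^2-R_{k+1}^2\ge\tfrac2p\eta_1\sigma_k\|s_k\|^p, \tag{3.3}$$

and $\|t_k(s_k)\|<R_k\le R_0$ for all $k$.

In this section $\nu=p$. We distinguish the two in the first lemmas so that these also apply in §4.

**Lemma 3.1.** *If $\rho_k<\eta_2$, then $\sigma_k\|s_k\|^{p-\nu}<\kappa_\rho:=pLR_0/(1-\eta_2)$.*

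**Proof.** Let $T=\|t_k(s_k)\|$. The hypothesis and the convexity of the square give

$$\|r(y_k)\|^2>\eta_2T^2+(1-\eta_2)R_k^2\ge\big(T+(1-\eta_2)(R_k-T)\big)^2.$$

Therefore, by (3.1), (3.2) and $R_k+T\le2R_0$,

$$L\|s_k\|^\nu\ge\|r(y_k)\|-T>(1-\eta_2)\frac{R_k^2-T^2}{R_k+T}>(1-\eta_2)\frac{\sigma_k\|s_k\|^p}{pR_0}.\qquad\square$$

Next we bound the criticality of the trial point by the length of the step.

**Lemma 3.2.** *Let $L_{\rm g}:=L(L+R_0)$. Then, for all $k$,*

$$\pi_\Phi(y_k)\le(L_{\rm g}+\theta)\|s_k\|^{\nu-1}+\sigma_k\|s_k\|^{p-1}.$$

**Proof.** If $\|s_k\|\ge1$, then (2.2) gives

$$\pi_\Phi(y_k)\le\|J(y_k)^Tr(y_k)\|\le L(R_0+L\|s_k\|)\le L_{\rm g}\|s_k\|^{\nu-1}.$$

If $\|s_k\|<1$, write $t=t_k(s_k)$ and

$$\nabla\Phi(y_k)-\nabla m_k^{\rm R}(s_k)=J(y_k)^T\big(r(y_k)-t\big)+\big(J(y_k)-\nabla t_k(s_k)\big)^Tt-\sigma_k\|s_k\|^{p-2}s_k.$$

By (3.1), this has norm at most $L_{\rm g}\|s_k\|^{\nu-1}+\sigma_k\|s_k\|^{p-1}$. Now apply (2.2) and (2.1). □

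The unsuccessful iterations are accounted for in the usual way [2].

**Lemma 3.3.** *Let $\kappa_u:=1-\log\gamma_1/\log\gamma_2$. Then $k\le\kappa_uN_k+\log_{\gamma_2}(\sigma_k/\sigma_0)$.*

**Proof.** Step 4 gives $\sigma_k\ge\sigma_0\gamma_1^{N_k}\gamma_2^{k-N_k}$. Take logarithms. □

The first two lemmas yield the decrease on which all the theorems of this section rest.

**Corollary 3.4.** *Let $2\le p\le3$. Then $\sigma_k\le\sigma_{\max}:=\max(\sigma_0,\gamma_3\kappa_\rho)$ for all $k$, and every successful iteration satisfies*

$$R_k^2-R_{k+1}^2\ge\kappa\,\pi_\Phi(x_{k+1})^q,\qquad\text{where}\quad\kappa:=\frac{2\eta_1\sigma_{\min}}{p\,(L_{\rm g}+\theta+\sigma_{\max})^q}. \tag{3.4}$$

**Proof.** By Lemma 3.1, the weight can grow only when it is below $\kappa_\rho$, and it grows by a factor of at most $\gamma_3$. Lemma 3.2 then gives $\pi_\Phi(y_k)\le(L_{\rm g}+\theta+\sigma_{\max})\|s_k\|^{p-1}$. Substitute this in (3.3). □

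We can now prove the three main results, starting with global convergence.

**Theorem 3.5.** *Suppose that AS.1 holds and $2\le p\le3$. If Algorithm 2.1 does not stop, then $\pi_\Phi(x_k)\to0$.*

**Proof.** As $\sigma_k\le\sigma_{\max}$, Lemma 3.3 shows that infinitely many iterations are successful. By (3.4), the sum of $\pi_\Phi(x_{k+1})^q$ over these is at most $R_0^2/\kappa$. The iterate does not change on the others. □

For the complexity results, it suffices to find a number $B$ such that $N_k<B$ whenever $x_0,\dots,x_k$ all fail the termination test. Lemma 3.3 then shows that the algorithm stops, after at most $\lceil B\rceil$ successful iterations, and that it uses at most

$$\kappa_u\lceil B\rceil+\log_{\gamma_2}(\sigma_{\max}/\sigma_0)+1\ \text{ evaluations of }r\quad\text{and}\quad\lceil B\rceil+1\ \text{ of its derivatives.} \tag{3.5}$$

**Theorem 3.6.** *Suppose that AS.1 holds, $2\le p\le3$ and $\epsilon>0$. Then Algorithm 2.1 achieves (1.1) within the bounds (3.5), with $B=R_0^2\kappa^{-1}\epsilon^{-q}$.*

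**Proof.** If $x_0,\dots,x_k$ fail (1.1), then $R_k>0$, and summing (3.4) gives $N_k\kappa\epsilon^q\le R_0^2-R_k^2<R_0^2$. □

For the test (1.2) we use the following count.

**Lemma 3.7.** *Let $\delta,\omega>0$ and $R_0\ge\dots\ge R_k>\epsilon_{\rm P}>0$. If $R_j^2-R_{j+1}^2\ge\delta R_{j+1}^\omega$ for $N$ of the indices $j<k$, then*

$$N<A+\omega\log\frac{R_0}{\epsilon_{\rm P}},\qquad\text{where}\quad A:=\frac2\delta\int_{\epsilon_{\rm P}}^{R_0}u^{1-\omega}\,du.$$

**Proof.** For each such $j$, put $z=(R_{j+1}/R_j)^\omega$. Then

$$1\le z-\log z\le\frac{R_j^2-R_{j+1}^2}{\delta R_j^\omega}+\omega\log\frac{R_j}{R_{j+1}}\le\int_{R_{j+1}}^{R_j}\Big(\frac{2u^{1-\omega}}{\delta}+\frac\omega u\Big)du.$$

The intervals of integration do not overlap and lie in $(\epsilon_{\rm P},R_0]$. Sum over $j$. □

**Theorem 3.8.** *Suppose that AS.1 holds, $2\le p\le3$, $\epsilon_{\rm D}>0$ and $0<\epsilon_{\rm P}<R_0$. Then Algorithm 2.1 achieves (1.2) within the bounds (3.5), with*

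$$B=\begin{cases}\dfrac{2R_0^{2-q}}{(2-q)\kappa}\,\epsilon_{\rm D}^{-q}+q\log\dfrac{R_0}{\epsilon_{\rm P}}&\text{if }2<p\le3,\\[3mm] 2\Big(1+\dfrac{1}{\kappa\epsilon_{\rm D}^{2}}\Big)\log\dfrac{R_0}{\epsilon_{\rm P}}&\text{if }p=2.\end{cases}$$

*If also $\pi_\Phi(x_k)\ge\psi_{\min}R_k$ until termination, then $\epsilon_{\rm D}$ may be replaced in $B$ by $\max(\epsilon_{\rm D},\psi_{\min})$.*

**Proof.** Suppose that $x_0,\dots,x_k$ fail (1.2). Then $R_k>\epsilon_{\rm P}$, and $\pi_\Phi(x_{j+1})\ge\epsilon_{\rm D}R_{j+1}$ for $j<k$. By (3.4), every successful $j<k$ satisfies

$$R_j^2-R_{j+1}^2\ge\kappa\epsilon_{\rm D}^qR_{j+1}^q.$$

Lemma 3.7 with $\delta=\kappa\epsilon_{\rm D}^q$ and $\omega=q$ gives $N_k<B$. Under the extra hypothesis, the same argument applies with $\max(\epsilon_{\rm D},\psi_{\min})$ in place of $\epsilon_{\rm D}$. □

If $R_0\le\epsilon_{\rm P}$, the algorithm stops at once. Since $\log u\le2^iu^{1/2^i}$, Theorem 3.8 contains the bound (1.3) of [8, Theorem 3.12]. Its last sentence gives the logarithmic bound of [8, Theorem 3.13].

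The explicit form of the bound in [8] can be recovered too. Let $\beta\in(0,1)$ and $\tau=2^{-i}\le2-q$. Using $\beta^{-q}z$ in place of $z$ in the proof of Lemma 3.7 gives

$$N_k(1+q\log\beta^{-1})<\beta^{-q}A+q\log(R_0/\epsilon_{\rm P}).$$

So either $N_k<\beta^{-q}A$ or $\beta^{-N_k}<R_0/\epsilon_{\rm P}$. Raising the latter to the power $\tau$ and using Bernoulli's inequality, we may take

$$B=\max\left(\frac{2R_0^{2-q}}{\tau\kappa\beta^q}\,\epsilon_{\rm D}^{-q},\ \frac{(R_0/\epsilon_{\rm P})^\tau}{\beta^{-\tau}-1}\right).$$

This is the count given by [8, (3.31) and (3.43)], with our values of $L_{\rm g}$ and $\sigma_{\max}$ and without the third term needed there for long steps. (The factor $R_0^\tau$ in [8, (3.43)] is omitted from the statement [8, (3.29)].)

### 3.1 The $\chi$ criticality measure

Algorithm 3.1 of [8] replaces $\pi$, in (2.1) and in the termination tests, by

$$\chi(x,g):=\max\{-g^Td:\ x+d\in\mathcal C,\ \|d\|_\chi\le1\},$$

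where $\|\cdot\|_\chi$ is any norm. Choose $\kappa_\chi$ with $\|\cdot\|\le\kappa_\chi\|\cdot\|_\chi$. Then $\chi(x,\cdot)$ is a maximum of $\kappa_\chi$-Lipschitz linear functions, so $\chi/\kappa_\chi$ satisfies (2.2). All the results above therefore hold for $\chi$, once $\theta$, $\epsilon$, $\epsilon_{\rm D}$ and $\psi_{\min}$ are divided by $\kappa_\chi$ in the bounds.

## 4 The modified algorithm for regularization of order three and above

For $p\ge3$ we have $\nu=3$. Here [8] uses an additional acceptance condition, in the manner of [5, 9].

> **Algorithm 4.1** ($p\ge3$). Choose $\sigma_0>0$ and $\alpha\in(0,\frac13]$, and make three changes to Algorithm 2.1.
>
> 1. Take $\sigma_{\min}=0$.
> 2. Apply the termination test at $x_0$, and at each $y_k$ as soon as it is found.
> 3. Call an iteration successful or very successful only if, in addition,
> $$\sigma_k\|s_k\|^{p-1}\ge\alpha\,\pi_\Phi(y_k). \tag{4.1}$$

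Inequalities (3.1)–(3.3) and Lemmas 3.1–3.3 hold with the same proofs. Eliminating $\|s_k\|$ between (3.3) and (4.1) shows that a successful iteration satisfies

$$R_k^2-R_{k+1}^2\ge c_0\,\sigma_k^{-1/(p-1)}\pi_\Phi(x_{k+1})^{p/(p-1)},\qquad c_0:=\tfrac2p\eta_1\alpha^{p/(p-1)}. \tag{4.2}$$

It remains to bound the weight. Let $\mathcal U$ be the set of completed iterations that are not very successful, and let $\Lambda:=\max(\kappa_\rho,L_{\rm g}+\theta)$.

**Lemma 4.1.** *Every $j\in\mathcal U$ satisfies $\pi_\Phi(y_j)\le2\Lambda\|s_j\|^2$. If $\|s_j\|\ge h>0$ for all $j\in\mathcal U$ with $j<k$, then $\sigma_k\le\max(\sigma_0,\gamma_3\Lambda h^{3-p})$.*

**Proof.** Suppose that $\sigma_j\|s_j\|^{p-3}\ge\Lambda$. Lemma 3.1 gives $\rho_j\ge\eta_2$, and Lemma 3.2 gives $\pi_\Phi(y_j)\le2\sigma_j\|s_j\|^{p-1}$, which implies (4.1). Thus $j\notin\mathcal U$.

Hence $\sigma_j\|s_j\|^{p-3}<\Lambda$ on $\mathcal U$, and the first claim follows from Lemma 3.2. The second holds because the weight grows only on $\mathcal U$, and by a factor of at most $\gamma_3$. □

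Each of the three theorems now follows from a choice of $h$.

**Theorem 4.2.** *Suppose that AS.1 holds and $p\ge3$. If Algorithm 4.1 does not stop, then $\liminf_k\pi_\Phi(x_k)=0$.*

**Proof.** Otherwise $\pi_\Phi(x_k)\ge\epsilon>0$ for all $k$. The Lipschitz bounds on $r$ and $J$ give $\|\nabla\Phi(y_j)-\nabla\Phi(x_j)\|\le L_{\rm g}\|s_j\|$. As $P_{\mathcal C}$ is nonexpansive, every $j\in\mathcal U$ satisfies

$$\epsilon\le\pi_\Phi(x_j)\le\pi_\Phi(y_j)+(2+L_{\rm g})\|s_j\|\le2\Lambda\|s_j\|^2+(2+L_{\rm g})\|s_j\|.$$

These steps are thus bounded away from zero, and the weights are bounded by Lemma 4.1. By Lemma 3.3 there are infinitely many successful iterations. By (4.2), each reduces $R_k^2$ by at least a fixed amount, which is impossible. □

For the complexity bounds, define

$$\bar\sigma(\epsilon):=\max\big(\sigma_0,\ \gamma_3\Lambda(2\Lambda/\epsilon)^{(p-3)/2}\big).$$

Suppose that, whenever $k$ iterations have been completed, $N_k<B$ and $\pi_\Phi(y_j)>\epsilon$ for all $j<k$. Lemma 4.1 with $h=\sqrt{\epsilon/(2\Lambda)}$ gives $\sigma_k\le\bar\sigma(\epsilon)$. By Lemma 3.3, the algorithm then stops after at most

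$$E(B,\epsilon):=\big\lceil\kappa_uB+\log_{\gamma_2}(\bar\sigma(\epsilon)/\sigma_0)\big\rceil+1 \tag{4.3}$$

evaluations of $r$ and its derivatives. For $\epsilon\le1$, the logarithmic term is $O(1+(p-3)\log\epsilon^{-1})$.

**Theorem 4.3.** *Suppose that AS.1 holds, $p\ge3$ and $0<\epsilon\le1$. Then Algorithm 4.1 achieves (1.1) in at most $E(B,\epsilon)$ evaluations, where*

$$B=R_0^2\,c_0^{-1}\,\bar\sigma(1)^{1/(p-1)}\epsilon^{-3/2}.$$

**Proof.** Before termination, $\sigma_k\le\bar\sigma(\epsilon)\le\bar\sigma(1)\epsilon^{(3-p)/2}$. By (4.2), each successful iteration reduces $R_k^2$ by at least $c_0\bar\sigma(1)^{-1/(p-1)}\epsilon^{3/2}$. Summing, and using $R_k>0$, gives $N_k<B$. □

For the test (1.2), we bound the weight in terms of the current residual. This also avoids a difficulty in the proof of [8, Theorem 4.7] when $p>3$: the passage from (4.20) to (4.21) there bounds a negative power of $R_k$ from below by the same power of $\epsilon_{\rm P}$, although $R_k>\epsilon_{\rm P}$.

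**Theorem 4.4.** *Suppose that AS.1 holds, $p\ge3$, $0<\epsilon_{\rm D}\le1$ and $0<\epsilon_{\rm P}<R_0$. Let $M:=L+\sqrt{2\Lambda R_0}$ and $c_1:=\max(\sigma_0R_0^{p-3},\gamma_3\Lambda M^{p-3})$. Then Algorithm 4.1 achieves (1.2) in at most $E(B,\epsilon_{\rm P}\epsilon_{\rm D})$ evaluations, where*

$$B=\frac{2(p-1)(c_1R_0)^{1/(p-1)}}{c_0}\,\epsilon_{\rm D}^{-3/2}+2\log\frac{R_0}{\epsilon_{\rm P}}.$$

**Proof.** Every completed iteration satisfies $\pi_\Phi(y_j)>\epsilon_{\rm D}\|r(y_j)\|>\epsilon_{\rm P}\epsilon_{\rm D}$, so it suffices to show that $N_k<B$.

Let $j\in\mathcal U$ and $w=\|s_j\|/\sqrt{\epsilon_{\rm D}}$. Lemma 4.1 gives $\|r(y_j)\|\le2\Lambda w^2$. Since also $R_j\le\|r(y_j)\|+Lw$,

$$R_j-Lw\le\min(R_0,2\Lambda w^2)\le\sqrt{2\Lambda R_0}\,w.$$

Thus $\|s_j\|\ge\sqrt{\epsilon_{\rm D}}R_j/M$. As the residuals are nonincreasing, Lemma 4.1 applies with $h=\sqrt{\epsilon_{\rm D}}R_k/M$. Together with $\sqrt{\epsilon_{\rm D}}R_k\le R_0$, it gives

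$$\sigma_k\le c_1(\sqrt{\epsilon_{\rm D}}R_k)^{3-p}.$$

Inserting this, $R_k\ge R_{k+1}$ and $\pi_\Phi(x_{k+1})>\epsilon_{\rm D}R_{k+1}$ into (4.2), we find that every successful iteration satisfies

$$R_k^2-R_{k+1}^2\ge c_0c_1^{-1/(p-1)}\epsilon_{\rm D}^{3/2}R_{k+1}^{\,2-1/(p-1)}.$$

Lemma 3.7 with $\omega=2-1/(p-1)$ now gives $N_k<B$. □

This proves (1.4) for $p\ge3$, and hence the bound (1.3) of [8, Theorem 4.7] for every $i\ge1$.

## 5 Conclusions

The global convergence and complexity theory of the tensor-Newton method follows from two estimates on a single step, Lemmas 3.1 and 3.2, together with the counts in Lemmas 3.3 and 3.7. No upper bound on the step and no classification of the successful iterations by their residual decrease is needed. The constants are explicit and depend only on the Lipschitz data, $m$, $\|r(x_0)\|$ and the algorithmic parameters. For every $p>2$, the residual tolerance enters only through an additive logarithm. We make no claim that the bounds are sharp.

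## References

[1] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, 163:359–368, 2017.

[2] C. Cartis, N. I. M. Gould and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part II: worst-case function- and derivative-evaluation complexity. *Mathematical Programming*, 130:295–319, 2011.

[3] C. Cartis, N. I. M. Gould and Ph. L. Toint. On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization. *SIAM Journal on Optimization*, 23:1553–1574, 2013.

[4] C. Cartis, N. I. M. Gould and Ph. L. Toint. Improved worst-case evaluation complexity for potentially rank-deficient nonlinear least-Euclidean-norm problems using higher-order regularized models. Report RAL-TR-2015-011, Rutherford Appleton Laboratory, 2015.

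[5] C. Cartis, N. I. M. Gould and Ph. L. Toint. Universal regularization methods: varying the power, the smoothness and the accuracy. arXiv:1811.07057, 2018.

[6] F. E. Curtis, Z. Lubberts and D. P. Robinson. Concise complexity analyses for trust-region methods. Technical Report 01-2018, Johns Hopkins University, 2018.

[7] N. Doikov and Yu. Nesterov. Gradient regularization of Newton method with Bregman distances. arXiv:2112.02952, 2021.

[8] N. I. M. Gould, T. Rees and J. A. Scott. Convergence and evaluation-complexity analysis of a regularized tensor-Newton method for solving nonlinear least-squares problems subject to convex constraints. Report RAL-TR-2019-001, Rutherford Appleton Laboratory, 2019. See also *Computational Optimization and Applications*, 73:1–35, 2019. Our numbered citations refer to the report.

[9] G. N. Grapiglia and Yu. Nesterov. Regularized Newton methods for minimizing functions with Hölder continuous Hessians. *SIAM Journal on Optimization*, 27:478–506, 2017.

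[10] Y. Nabou and I. Necoara. Regularized higher-order Taylor approximation methods for nonlinear least-squares. arXiv:2503.02370, 2025.

[11] Yu. Nesterov. Modified Gauss–Newton scheme with worst case guarantees for global performance. *Optimization Methods and Software*, 22:469–483, 2007.

[12] Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108:177–205, 2006.

[13] A. Onwunta and C. W. Royer. Complexity analysis of regularization methods for implicitly constrained least squares. arXiv:2309.07086, 2023.

## Appendix A: Proof of the Taylor bounds (3.1)

Let $\ell>0$ be a common Lipschitz constant in AS.1, and put $L=2\sqrt m\,\ell$. On the open set in AS.1 we have $\|\nabla r_i\|\le\ell$ and $\|\nabla^2r_i\|\le\ell$. In particular $\|J\|\le L$, and $r$ and $J$ are $L$-Lipschitz. Since $0\le\nu-2\le1$, every $x\in[x_k,y_k]$ satisfies

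$$\|\nabla^2r_i(x)-\nabla^2r_i(x_k)\|\le\ell\min(2,\|s_k\|)\le2\ell\|s_k\|^{\nu-2}.$$

Integrating once along the segment bounds each row of $J(y_k)-\nabla t_k(s_k)$ by $2\ell\|s_k\|^{\nu-1}$. Integrating twice bounds each entry of $r(y_k)-t_k(s_k)$ by $\ell\|s_k\|^{\nu}$. Summing the squares over the $m$ components gives (3.1).
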